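# Twin Nodes Are the Only Obstruction to Generic Local Observability of SIS Epidemics on Connected Simple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before an observer can be designed for a networked epidemic, one must know which nodes to measure. Linearization can greatly overestimate their number, and structural tests do not apply when all contacts have the same weight. This paper settles the question, in the sense of local observability at almost every state, for the mean-field SIS model on every connected, undirected, unweighted graph without self-loops. The common infection rate is arbitrary. So are the healing rates, provided that twins, meaning nodes with the same neighbors, heal at the same rate. We prove that a nonempty set of measured nodes makes the model observable in this sense if and only if it leaves no two twins unmeasured. On a graph without twins, any single node therefore determines almost every state up to finitely many possibilities, and so does the total prevalence. We also obtain the exact unobservable subspace at almost every state, the minimum number of sensors, and the minimum order of an exact model of the prevalence. The proof combines an induction on the graph with an analysis of solutions that blow up in complex time.

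## I. Introduction

Monitoring an epidemic on a network requires estimating infection levels at nodes that are not measured. Niazi and Johansson [1] proposed an observer for a class of systems containing the networked susceptible-infected-susceptible (SIS) model. They stressed that the measurements must be chosen with observability in mind, and mentioned sensors at a few *gateway nodes* as one possibility. Their design assumes detectability of both the model and its linear part. It leaves open which gateways carry enough information.

Linear theory gives a discouraging answer. With homogeneous rates, the linearized model needs at least as many gateways as the largest eigenvalue multiplicity of the graph. This is $n-1$ for the complete graph on $n$ nodes. The mass-action term carries additional information, but its effect on observability has not, to our knowledge, been determined for general graphs.

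In this paper, we determine it for all connected simple undirected graphs with a common infection rate. One obstruction is elementary. If two unmeasured nodes have the same neighbors and healing rate, moving infection from one to the other changes nothing elsewhere. We prove that, when twins have equal healing rates, there is no other obstruction to local observability at almost every state. Neither the graph nor the rates need to be generic. In particular, repeated eigenvalues cost no additional sensors unless they come from twins. The result is local, since graph automorphisms can produce finitely many indistinguishable states.

Section II introduces the model, Section III states the problem, and Section IV reviews earlier techniques. The criterion is proved in Section V. Sections VI and VII give examples and concluding remarks. We write $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. Exponentials and logarithms of vectors are entrywise.

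## II. Motivation and Challenges

### A. The networked SIS model

Let $\mathcal G$ be a simple undirected graph with node set $V$, $|V|=n$, and adjacency matrix $W=[w_{ij}]$. The mean-field SIS model [2], [3] is

$$\dot x_i=-\delta_ix_i+\beta(1-x_i)\sum_jw_{ij}x_j,\qquad i\in V,\tag{1}$$

where $\beta>0$ and $\delta_i\ge0$. The state space $[0,1]^n$ is forward invariant. The output is either the state of a nonempty set $R$ of gateways or the total prevalence:

$$y=(x_g)_{g\in R}\qquad\text{or}\qquad y=\mathbf 1^\top x.\tag{2}$$

In the second case we put $R=\emptyset$.

Let $N(i)$ be the set of neighbors of $i$. Distinct nodes are *twins* if $N(i)=N(j)$, so twins are never adjacent. Equality of neighborhoods partitions $V$ into *twin classes*, whose number is denoted by $n_{\rm tw}$.

### B. Observability

Two initial states are *indistinguishable* if they produce the same output. By analyticity, it suffices to compare the outputs on any time interval.

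The *observability matrix* has as its rows the differentials of $y,\dot y,\ddot y,\dots$, regarded as polynomials in the state. Its rank is maximal outside a proper algebraic set. This *generic rank* equals the transcendence degree of the field generated by those polynomials. The system is *generically locally observable* if the generic rank is $n$, that is, if the Hermann–Krener rank condition [4] holds at almost every state.

### C. Challenges

A quadratic network can be unobservable although no fixed direction in its state space is hidden. Consider the Volterra chain

$$\dot v_1=v_1v_2,\qquad \dot v_2=v_2(v_3-v_1),\qquad \dot v_3=-v_2v_3,$$

with $y=v_2+v_3-v_1$. Then $\dot y=-2v_1v_2$ and $\ddot y=y\dot y$. The generic rank is two, but no nonzero constant vector annihilates both $dy$ and $d\dot y$ everywhere.

Such cancellations have to be excluded for all graphs at once. There are no free edge weights with which to perturb them away.

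## III. Problem Statement

We assume that $\mathcal G$ is connected and that $\delta_i=\delta_j$ whenever $i$ and $j$ are twins. The second assumption holds for homogeneous rates and is vacuous for graphs without twins.

Under these assumptions, we seek the generic rank of (1)–(2) for every graph, all rates, and every gateway set. We also seek the smallest gateway sets for which the rank is $n$.

## IV. Existing Techniques for Observability Analysis

### A. Linearization

For homogeneous rates, the linear part of (1) is $\beta W-\delta I$. The Hautus test gives the multiplicity bound mentioned above, as in [5]. Choosing the fewest measured coordinates of a general linear system is NP-hard [6]. These results concern an equilibrium and give no lower bound on the number of sensors needed at other states.

### B. Structural and generic methods

The graphical method of [7] places sensors according to the strongly connected components of the network. It cannot detect twins. Structural conditions become exact when the nonlinear dynamics may be chosen generically [8]. Strong algebraic irreducibility results are also known for generic polynomial vector fields [9]. None of these results decides the question for the particular vector field (1).

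### C. Tests for individual models

The rank of a given model can be computed by a probabilistic algorithm [10], and many compartmental models have been analyzed individually [11]. For networks, [12] studies observability-based sensor selection, and [13] gives a sufficient condition for local observability of a multi-virus SIR model. An observer for networked SIR epidemics is designed in [14].

### D. Symmetry and lumping

Symmetries are known to impair the observability of nonlinear networks [15]. Equitable partitions reduce the SIS model for initial states that are constant on cells [16]. Merging twins works for all initial states and appears as *decloning* in the theory of Lotka–Volterra systems [17]. Thus part (a) of Theorem 1 below is an instance of a known idea. The contribution is its converse, part (b).

The proof borrows three further ideas. Lemma 3 is a rooted version of Sumner's deletion theorem for twin-free graphs [18]. Lemma 4 uses Kovalevskaya exponents [19]. Extracting information about hidden nodes from complex singularities of an output follows the spirit of Fefferman's work on feedforward neural networks [20].

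## V. Proposed Observability Criterion

Define

$$\mathcal U=\Big\{v\in\mathbb R^n:\ v_g=0\text{ for }g\in R,\ \ \sum_{i\in T}v_i=0\text{ for every twin class }T\Big\}$$

and

$$q=n-\dim\mathcal U=n-\sum_T\max\{|T\setminus R|-1,\,0\}.$$

**Theorem 1.** Let $\mathcal G$ be a connected simple undirected graph. Let $\beta>0$, and let the rates $\delta_i\ge0$ be equal on twins. For either output in (2), the following hold.

(a) Any two states that differ by an element of $\mathcal U$ are indistinguishable.

(b) There is a proper algebraic set $\mathcal E\subset\mathbb R^n$ such that, for every state $x_0\notin\mathcal E$, the kernel of the observability matrix at $x_0$ equals $\mathcal U$. Moreover, the states indistinguishable from $x_0$ lie in at most $q!$ cosets of $\mathcal U$.

We first reduce the theorem to the quadratic part of the model. Deleting one node then shows inductively that the rank can fall short by at most one. If it did, either the forces of infection could blow up unnoticed by the output, or the state could vary without changing those forces. Lemmas 4 and 5 exclude these two possibilities.

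### A. Reduction to the quadratic part

Consider the Lotka–Volterra system

$$\dot u=u\circ Wu,\qquad u\in\mathbb C^n,\tag{3}$$

and let $\xi$ denote differentiation along it. Each hyperplane $u_k=0$ is invariant and carries the same system for the graph $\mathcal G-k$.

In this subsection and the next four, graphs may be disconnected. A graph with an output is *admissible* in either of two cases:

- The output is $(u_g)_{g\in R}$, every connected component contains a gateway, and no two nodes outside $R$ are twins.
- The output is $\mathbf 1^\top u$, and the graph has no twins.

**Proposition 2.** For every admissible graph and output, (3) has generic rank $n$.

*Proof of Theorem 1 from Proposition 2.* Partition $V$ into $q$ cells, namely the singletons $\{g\}$ with $g\in R$ and the nonempty sets $T\setminus R$. Let $\bar W$ be the adjacency matrix of the graph induced on one representative of each cell. The cell sums $\bar x_P=\sum_{i\in P}x_i$ satisfy

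$$\dot{\bar x}_P=-\delta_P\bar x_P+\beta(|P|-\bar x_P)(\bar W\bar x)_P.\tag{4}$$

The output depends only on $\bar x$, and the kernel of $x\mapsto\bar x$ is $\mathcal U$. This proves (a).

The reduced graph and output are admissible. In the coordinates $u=-\beta\bar x$, the quadratic part of (4) is (3). Hence each minor of the observability matrix of (3) is, up to a nonzero constant factor, the part of highest possible degree of the corresponding minor for (4). By Proposition 2, system (4) has generic rank $q$.

Go through the output components in turn. For each, select successive derivatives, starting from order zero, until the next one is algebraic over all those selected so far. Differentiation shows that all its higher derivatives are then algebraic over them too. We obtain $q$ algebraically independent polynomials, which form a dominant map

$$\Omega:\mathbb C^q\to\mathbb C^q.\tag{5}$$

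A derivative of order $j$ has degree at most $j+1$, so the product of their degrees is at most $q!$. Outside a proper algebraic set of values, the fibers of $\Omega$ consist of regular points. By Bézout's theorem, each such fiber has at most $q!$ points. Let $\mathcal E$ be the set of $x$ for which $\Omega(\bar x)$ is an exceptional value. This proves (b). ∎

### B. Deleting one node

**Lemma 3.** Let a graph and output be admissible, with $n\ge2$ and $R\ne V$. Then some node outside $R$ can be deleted without losing admissibility.

*Proof.* The prevalence case follows from the gateway case by adjoining one gateway adjacent to all nodes. We therefore consider gateways.

Call $k\notin R$ *removable* if every component of $\mathcal G-k$ contains a gateway. A node farthest from $R$ is removable. For distinct $i,j,k\notin R$, write

$$j\prec_k i\quad\text{if}\quad N(i)=N(j)\cup\{k\}\ \text{ and }\ k\notin N(j).$$

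Suppose that the lemma fails. Then every removable $k$ occurs as the subscript of such a relation. We derive two facts.

*(i) If $j\prec_ki$, then $k\prec_ji'$ for some $i'$.*

The node $j$ is removable, because a walk through $j$ can use $i$ instead. Hence $j'\prec_ji'$ for some $i',j'$. Since $i'\in N(j)\subset N(i)$, we have $i\in N(i')\setminus\{j\}=N(j')$. Thus $j'\in N(i)\setminus N(j)=\{k\}$.

*(ii) If $j\prec_ki$, then either $N(k)=\{i\}$, or $i\prec_ba$ for some $a,b$.*

Suppose that $k$ has a neighbor $x\ne i$, and take $i'$ from (i). The walk $k,x,i',j$ avoids $i$. All other neighbors of $i$ are adjacent to $j$. Hence $i$ is removable, so $b\prec_ia'$ for some $a',b$. Now apply (i).

Degrees increase along $\prec$. Repeated use of (ii) therefore yields a relation $x_2\prec_{y_1}x_1$ with $N(y_1)=\{x_1\}$. Applying (i) once and then (ii) repeatedly gives a chain

$$y_1\prec_{x_2}y_2\prec_{x_3}\cdots\prec_{x_p}y_p,\qquad N(x_p)=\{y_p\}.$$

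Here $N(y_t)=\{x_1,\dots,x_t\}$.

For $t<p$, fact (i) gives $x_{t+1}\prec_{y_t}x'$ for some $x'$. As $x'\in N(y_t)$, we have $x'=x_r$ with $r\le t$. If $r<t$, then $y_r\in N(x_r)\setminus\{y_t\}=N(x_{t+1})$, which is false. Consequently,

$$N(x_t)=N(x_{t+1})\cup\{y_t\}=\{y_t,\dots,y_p\}.$$

The nodes $x_t,y_t$ thus form a component without a gateway, a contradiction. ∎

### C. Movable poles reach the output

Put $\tau=-t$. A *movable pole* of (3) is a family of solutions

$$u_i(\tau,p)=\tau^{-m_i}\gamma_i(\tau^{1/e},p),$$

defined for small $\tau\neq0$ and for $p$ in an open ball of $\mathbb C^{n-1}$, with the following properties:

- $e$ is a positive integer, $m_i\in\frac1e\mathbb Z$, and $\max_i m_i>0$;
- the functions $\gamma_i$ are holomorphic and nowhere zero, including at $\tau=0$;
- the Jacobian $\partial u/\partial(\tau,p)$ is invertible.

We use the stable manifold theorem in its analytic form [21]. Near an equilibrium of a holomorphic vector field, the points whose forward orbits stay nearby and converge exponentially to that equilibrium form an invariant complex submanifold. It is tangent to the stable subspace of the linearization.

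**Lemma 4.** For every movable pole, $\mathbf 1^\top u$ is unbounded as $\tau\to0$. Moreover, the graph has a connected component in which no coordinate $u_g$ extends holomorphically in $(\tau,p)$ to $\tau=0$.

*Proof.* The logarithmic variations satisfy

$$\partial_\tau\vartheta=-W(u\circ\vartheta).\tag{6}$$

For fixed $p$, a basis of solutions consists of the $n-1$ bounded solutions $\partial_{p_a}\log u$ and of

$$Wu=-\partial_\tau\log u=m/\tau+o(1/\tau).\tag{7}$$

In particular, $m\in\operatorname{range}W$ and $\bar m:=\max_im_i\ge1$.

*Step 1: the largest pole order is one.* Suppose that $\bar m>1$. Let $b(p)\ne0$ be the coefficient of $\tau^{-\bar m}$ in $u$. By (7), $Wb=0$. Since $W$ is symmetric,

$$0=b^\top m=\bar m\,\mathbf 1^\top b(p)\qquad\text{for all }p.$$

Fix $p$. For every solution of (6), $b^\top\vartheta$ is constant in $\tau$. It vanishes for $\vartheta=Wu$. For $\vartheta=\partial_{p_a}\log u$, its limit as $\tau\to0$ is $\partial_{p_a}(\mathbf 1^\top b)=0$. Thus $b$ annihilates a basis of solutions, a contradiction. Hence $\bar m=1$.

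*Step 2: the exponents.* Let $r=\lim_{\tau\to0}\tau u$, and let $S=\{i:m_i=1\}$ be its support. By (7), $Wr=m$. Therefore

$$W_{SS}r_S=\mathbf 1,\qquad (Wr)_k<1\quad(k\notin S).\tag{8}$$

The bounded solutions above span a space with a basis of the form $\tau^{\kappa_a}(v_a+o(1))$. Here $\kappa_a\ge0$, and vectors $v_a$ with equal exponents are linearly independent. By (6),

$$W\operatorname{diag}(r)v_a=-\kappa_av_a.$$

Also $W\operatorname{diag}(r)m=m$. Hence $W\operatorname{diag}(r)$ is diagonalizable, with eigenvalues $1,-\kappa_1,\dots,-\kappa_{n-1}$.

Take the traces of this matrix and of its square. Since $w_{ii}=0$ and $w_{ij}^2=w_{ij}$, we obtain

$$\sum_a\kappa_a=1,\qquad \mathbf 1^\top r=r^\top Wr=1+\sum_a\kappa_a^2>1.\tag{9}$$

This proves the first assertion.

The columns of $W\operatorname{diag}(r)$ outside $S$ vanish. Thus $M=W_{SS}\operatorname{diag}(r_S)$ is also diagonalizable and has the same nonzero eigenvalues. Its eigenvalue $1$ is simple, with eigenvector $\mathbf 1$. All its other eigenvalues lie in $[-1,0]$.

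*Step 3: propagation along a path.* Suppose that $u_g$ is holomorphic at $\tau=0$ for some $g$ in a component that meets $S$. Then $g\notin S$.

In the time $\sigma=-\log\tau$, the vector $U=\tau u$ satisfies

$$dU/d\sigma=U\circ(WU-\mathbf 1).\tag{10}$$

Fix $p^0$ near which $p\mapsto r(p)$ has constant rank, and put $r=r(p^0)$. The linearization of (10) at $r$ is block triangular. Its diagonal blocks are $\operatorname{diag}(r_S)W_{SS}$, which is similar to $M$, and the negative numbers $m_k-1$ for $k\notin S$. Its stable manifold $\mathcal M$ therefore has dimension $n-1-\nu$, where $\nu=\dim\ker W_{SS}$.

By (8), $r(p)$ lies in an affine space of dimension $\nu$. Thus $\{p:r(p)=r\}$ has dimension at least $n-1-\nu$ near $p^0$. For small fixed $\tau>0$, the map $p\mapsto U(\tau,p)$ immerses this set in $\mathcal M$. Its image contains an open subset of $\mathcal M$.

Let $\Psi$ be the flow of (10) over the complex time $2\pi\mathrm i$, defined near $r$. On the family, $\Psi$ continues $\tau$ once around zero. Since $u_g$ is single-valued, $U_g\circ\Psi=U_g$ on that open subset. By the identity theorem, this holds on all of $\mathcal M$ near $r$.

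Take a shortest path from $g$ to $S$, and let $g=j_0,\dots,j_d=k$ be its nodes outside $S$. Set all coordinates outside $S\cup\{j_0,\dots,j_d\}$ to zero. Let $\mathcal M'\subset\mathcal M$ be the stable manifold of this restricted system. By the block triangular form, no $U_{j_i}$ vanishes identically on $\mathcal M'$.

The $\Psi$-invariant meromorphic germs on $(\mathcal M',r)$ form a field closed under differentiation along (10). If this field contains $U_{j_i}$, it contains its logarithmic derivative, and hence $(WU)_{j_i}$. Since the path is shortest,

$$(WU)_{j_i}=U_{j_{i-1}}+U_{j_{i+1}}\quad(i<d),\qquad (WU)_{k}=U_{j_{d-1}}+a^\top U_S.$$

Here $U_{j_{-1}}=0$, and $a=(w_{ki})_{i\in S}$ is a nonzero vector of zeros and ones. By induction along the path, $a^\top U_S$ is $\Psi$-invariant on $\mathcal M'$.

If $Mv=-\kappa v$ with $0<\kappa<1$, then $r_S\circ v$ is tangent to $\mathcal M'$. The derivative of $\Psi$ multiplies it by $\exp(-2\pi\mathrm i\kappa)\ne1$. Consequently,

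$$a^\top(r_S\circ v)=0.\tag{11}$$

Equation (11) also holds if $Mv=0$. Indeed, $v$ extended by zero is then annihilated by the square of $W\operatorname{diag}(r)$. By diagonalizability it is annihilated by that matrix itself, and row $k$ gives (11).

*Step 4: contradiction.* The matrix $M$ is self-adjoint for the nondegenerate bilinear form $\sum_{i\in S}r_iv_iv_i'$. Its eigenspaces are mutually orthogonal and therefore nondegenerate. By (11), $a$ lies in the sum of the eigenspaces for $1$ and $-1$.

If $-1$ is not an eigenvalue, then $a=\mathbf 1$. Hence $(Wr)_k=\mathbf 1^\top r>1$, contradicting (8).

If $-1$ is an eigenvalue, then (9) shows that $W_{SS}$ has rank two, and $a$ lies in its range. By (8), $S$ contains an edge $\{i,j\}$. The columns $W_{Si}$ and $W_{Sj}$ are independent, and comparison of entries $i,j$ gives

$$a=a_jW_{Si}+a_iW_{Sj}.$$

Since $a\ne0$, we obtain $(Wr)_k=a^\top r_S=a_i+a_j\ge1$. This again contradicts (8). ∎

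### D. Variations that preserve the forces of infection

**Lemma 5.** For every graph, the following holds for all solutions of (3) starting outside a proper algebraic set. If a constant vector $\theta$ satisfies

$$W(\theta\circ u(t))\equiv0,\tag{12}$$

then $\sum_{i\in T}\theta_iu_i(t)\equiv0$ for every twin class $T$ of non-isolated nodes.

*Proof.* We use induction on $n$. Isolated nodes can be discarded. Twins have constant ratios under (3), so each class can be replaced by its sum $u_T$, with a constant $\theta_T$ defined by $\theta_Tu_T=\sum_{i\in T}\theta_iu_i$. We may therefore assume that there are neither twins nor isolated nodes. We must show that (12) generically forces $\theta=0$.

Condition (12) is the linear system $W(\theta\circ\xi^ju)=0$, $j\ge0$. Suppose that its kernel over $\mathbb C(u)$ is nonzero. Differentiating the equations shows that this kernel is closed under $\xi$. A nonzero kernel vector of minimal support, normalized to have one entry equal to one, therefore satisfies $\xi\theta=0$. Fix such a vector of rational first integrals. By symmetry of $W$, the function $\psi=\theta^\top u$ is also a first integral.

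Choose $s\in\operatorname{supp}\theta$ such that $N(s)$ is minimal under inclusion among the nodes of the support. Since there are no twins,

$$N(i)\not\subset N(s)\qquad\text{for all }i\in\operatorname{supp}\theta\setminus\{s\}.\tag{13}$$

Let $I$ be a maximal independent set containing $s$, and put $J=V\setminus I$.

*Step 1: coordinates near a family of equilibria.* For $c\in\mathbb R_{>0}^I$, the point $(c,0)$ is an equilibrium of (3). By maximality of $I$,

$$\lambda_j=\sum_{i\in I}w_{ji}c_i>0\qquad(j\in J).$$

Introduce $z\in\mathbb C^J$ and $D=\sum_j\lambda_jz_j\partial_{z_j}$. Consider the equations

$$u=(c,z)\circ \exp(W\phi),\qquad D\phi=u-(c,0),\qquad\phi|_{z=0}=0.$$

The inverse of $D$ is bounded on absolutely convergent power series without constant term. Since $W_{II}=0$, the equations express $\phi_I$ in terms of $\phi_J$. The remaining equation for $\phi_J$ has a factor $z$, so it is a contraction on a sufficiently small polydisc.

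We obtain a function $u(c,z)$, holomorphic also for nearby complex $c$, with

$$u_i=c_i(1+O(z))\quad(i\in I),\qquad u_j=z_j(1+O(z))\quad(j\in J).$$

Thus $(c,z)$ are local coordinates. Moreover, $Du=u\circ Wu$, so $t\mapsto u(c,z\circ \exp(\lambda t))$ solves (3) for $t\le0$.

*Step 2: the coordinate $c_s$ is a rational function of $u$.* Take a real point $(c,z)$ at which $\theta$ is defined and has its generic support, with the $c_i$ linearly independent over $\mathbb Q$. Freeze $\theta$ and $\psi$ at their values there. Along this solution,

$$W(\theta\circ u(t))=0,\qquad\theta^\top u(t)=\psi.\tag{14}$$

Both are identities between convergent Dirichlet series. The monomial $z^\alpha$ has the exponent

$$\alpha^\top\lambda=\sum_{i\in I}c_i\sum_{j\in J}w_{ij}\alpha_j.$$

This exponent determines whether $\alpha$ vanishes on $N(s)$. By uniqueness of Dirichlet expansions, (14) therefore remains true, with the same constants $\theta$ and $\psi$, after we set $z_j=0$ for all $j\in N(s)$.

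The resulting solution belongs to the smaller graph $\mathcal G-N(s)$. For almost every $(c,z)$, it starts outside the exceptional set of that graph. By induction, the non-isolated nodes of $\mathcal G-N(s)$ contribute zero to $\theta^\top u$. By (13), the only isolated node that contributes is $s$, and $u_s\equiv c_s$ on this solution. Hence $\psi=\theta_sc_s$.

It follows that the rational first integral $\chi=\psi/\theta_s$ satisfies

$$\chi(u(c,z))=c_s$$

almost everywhere, and thus identically. In particular, $\chi$ is holomorphic and nonzero near $(c,0)$. Written in lowest terms, its denominator does not vanish there.

*Step 3: this is impossible.* Choose $k\in N(s)$. Letting $t\to-\infty$ in (14) gives $\sum_{i\in I}w_{ki}\theta_ic_i=0$. Hence $k$ has another neighbor $s'\in I\cap\operatorname{supp}\theta$. By (13), there is a node $l\in N(s')\setminus N(s)$.

On the coordinate subspace supported on $I\cup\{l\}$, the coordinate $u_s$ is constant in time, so $\chi=u_s$. Put $h=-\partial_{u_k}\log\chi$. Differentiate $\xi\log\chi=0$ with respect to $u_k$ and restrict to this subspace. This gives

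$$\xi h+(Wu)_kh=\sum_iw_{ik}u_i\,\partial_{u_i}\log\chi=1.$$

The subspace contains the invariant line

$$u_i=c_iX^{w_{il}}\quad(i\in I),\qquad u_l=\lambda_l(X-1),$$

on which $\dot X=\lambda_lX(X-1)$. On this line, $h$ is a rational function of $X$, regular at $X=1$, and

$$\lambda_lX(X-1)h'+\big[P+QX+w_{kl}\lambda_l(X-1)\big]h=1,\tag{15}$$

where

$$P=\sum_{i\in I}w_{ki}(1-w_{li})c_i\ge c_s>0,\qquad Q=\sum_{i\in I}w_{ki}w_{li}c_i\ge c_{s'}>0.$$

The only possible finite pole of $h$ is $X=0$. A pole of order $j\ge1$ there would require $(j-w_{kl})\lambda_l+P=0$, which is impossible. Thus $h$ is a nonzero polynomial, say of degree $d$. Since $(d+w_{kl})\lambda_l+Q>0$, the left side of (15) has degree $d+1$. This contradiction proves the lemma. ∎

### E. Proof of Proposition 2

We use induction on $n$. The cases $n=1$ and $R=V$ are immediate. Otherwise, take the node $k$ provided by Lemma 3. On $u_k=0$, the output derivatives restrict to those for $\mathcal G-k$. By induction, $n-1$ of them, say $p_1,\dots,p_{n-1}$, are algebraically independent.

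Suppose that the generic rank is $n-1$. Let $K$ be the field of elements of $\mathbb C(u)$ that are algebraic over $\mathbb C(p)$. It contains the outputs and is closed under $\xi$.

*Step 1: every force $\ell=(Wu)_i$ belongs to $K$.* Suppose otherwise. Then $(p,\ell)$ is a transcendence basis of $\mathbb C(u)$, so $u$ is an algebraic function of $(p,\ell)$.

Apply Puiseux's theorem at $\ell=\infty$, near a generic value of $p$. For some integer $b\ge1$ and $\zeta=\ell^{-1/b}$, a branch of $u$ is meromorphic in $(p,\zeta)$. After shrinking the domain, each $u_j$ is a power of $\zeta$ times a nowhere vanishing holomorphic function.

The outputs and the derivatives $\xi p_a$ lie in $K$. On a suitable such domain, they are therefore holomorphic functions of $p$ alone. In these coordinates, (3) reads

$$\dot p=f(p),\qquad\dot\zeta=\zeta^{1-e}F(p,\zeta),$$

where $e\in\mathbb Z$ and $F$ is holomorphic and either nowhere zero or identically zero.

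If $e\le0$ or $F\equiv0$, then $\ell=\dot u_i/u_i$ is bounded as $\zeta\to0$. This is false, so $e\ge1$ and $F$ is nowhere zero.

Use $\zeta$ as the independent variable. The equations

$$\frac{dt}{d\zeta}=\frac{\zeta^{e-1}}{F},\qquad\frac{dp}{d\zeta}=\frac{\zeta^{e-1}f}{F}$$

are holomorphic. Solve them with $t=0$ and $p=p^0$ at $\zeta=0$. Inversion expresses $\zeta$ as $\tau^{1/e}$ times a nonvanishing holomorphic function of $(\tau^{1/e},p^0)$, where $\tau=-t$. Meanwhile, $p$ follows the flow of $f$, so it is holomorphic in $(\tau,p^0)$.

For small $\tau\ne0$, the map $(\tau,p^0)\mapsto(\zeta,p)$ has an invertible Jacobian. The same then holds for $(\tau,p^0)\mapsto u$, because $p$ and $\ell$ are polynomials in $u$. Since $\ell$ is unbounded, so is $u$. We have constructed a movable pole along which all outputs are holomorphic at $\tau=0$. This contradicts Lemma 4 and admissibility.

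*Step 2: conclusion.* All the functions $\xi^j(Wu)_i$ now lie in $K$. At almost every initial state, their differentials and those of all output derivatives are therefore combinations of $dp_1,\dots,dp_{n-1}$. Choose such a state with nonzero coordinates, outside the exceptional set of Lemma 5.

Let $v(0)\ne0$ be annihilated by all the $dp_a$, and solve the variational equation

$$\dot v=v\circ Wu+u\circ Wv.$$

By analyticity, both the output variation and $Wv(t)$ vanish identically. Hence $v(t)=\theta\circ u(t)$ for a constant $\theta$. By Lemma 5, $v$ sums to zero on every twin class of non-isolated nodes.

In the gateway case, $v$ vanishes on $R$, every isolated node is a gateway, and each twin class has at most one node outside $R$. Hence $v=0$. In the prevalence case there are no twins, so $v$ is supported on at most one isolated node. Then $\mathbf 1^\top v=0$ gives $v=0$. Both cases contradict $v(0)\neq0$. ∎

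### F. Consequences for sensor placement and estimation

The following corollaries hold under the assumptions of Theorem 1.

**Corollary 1.1.** A nonempty gateway set makes (1) generically locally observable if and only if it omits at most one node from each twin class. The minimum number of gateways is

$$\max\{1,\ n-n_{\rm tw}\}.$$

*Proof.* The condition is equivalent to $q=n$. ∎

An optimal placement is thus found by grouping equal rows of $W$. It does not depend on the rates.

**Corollary 1.2.** Suppose that a smooth autonomous system with $d$ states and a smooth output reproduces the prevalence curve of every initial state in a nonempty open subset of $[0,1]^n$. Then $d\ge n_{\rm tw}$, and (4) attains this bound.

*Proof.* Here $q=n_{\rm tw}$. By (5), the vectors $(y(0),\dots,y^{(q-1)}(0))$ fill a set with nonempty interior in $\mathbb R^q$. They also lie in a smooth image of the $d$-dimensional state space. Such an image has measure zero if $d<q$. ∎

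**Corollary 1.3.** For noise-free measurements and $x_0\notin\mathcal E$, there is a set-valued observer with $q$ internal states and the following property. From any initialization, after a finite time, its estimate contains the vector $\bar x(t)$ of cell sums. From then on, except at isolated times, the estimate has at most $q!$ elements.

*Proof.* Given a bound on $|y^{(j)}|$ for a scalar signal, Levant's differentiator [22] has $j$ states and recovers $y,\dots,y^{(j-1)}$ exactly after a finite time. Such bounds are available because the cube is compact and invariant. One differentiator per output component thus recovers $\Omega(\bar x(t))$. Take its preimage under $\Omega$ as the estimate. An analytic trajectory that starts outside $\mathcal E$ meets $\mathcal E$ only at isolated times. ∎

*Remark.* When $\mathcal U=\{0\}$, no nodes are merged and the proof uses only the quadratic part of (1). The rank and finiteness conclusions then survive the addition of arbitrary known affine terms, such as linear migration or external infection.

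## VI. Examples

The table compares Corollary 1.1 with the eigenvalue multiplicity bound for the linearization at the disease-free state, for homogeneous rates.

| Graph | Minimum gateways for (1) | Lower bound for the linearization |
|---|---|---|
| Complete graph $K_n$, $n\ge2$ | $1$ | $n-1$ |
| Hypercube of dimension $d\ge3$ | $1$ | $\binom d{\lfloor d/2\rfloor}$ |
| Petersen graph | $1$ | $5$ |
| Cycle of length at least $5$ | $1$ | $2$ |
| $K_{a,b}$, $a+b\ge3$ | $a+b-2$ | $a+b-2$ |

The hypercube has the eigenvalue $d-2$ with multiplicity $d$. If $\beta(d-2)\ge\delta$, its linear part is not even detectable from fewer than $d$ gateways, so the standing assumption of [1] fails. Nevertheless, any one node determines almost every state up to finitely many possibilities.

For the total prevalence on $K_n$, all $n!$ permutations of a state are indistinguishable. The bound $q!$ in Theorem 1 is therefore attained, and for almost every state these permutations are the only ambiguity.

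In a tree with at least three nodes, twins are exactly the leaves with a common neighbor. A nonempty gateway set thus gives generic local observability precisely when no node has two unmeasured leaves.

## VII. Conclusion

We determined the generic observability rank of the SIS model on every connected simple undirected graph, for any common infection rate and any healing rates that agree on twins. At almost every state, the only unobservable directions are redistributions of infection among unmeasured twins. This yields an explicit optimal gateway placement. It also shows that merging twins gives a smallest exact model of the prevalence over any open set of initial states.

Three questions remain open. We have not shown that the remaining finite ambiguity always comes from graph automorphisms. We have not treated arbitrary weighted or directed networks. Finally, the theorem does not bound sensitivity to noise, and related inverse problems for the SIS model are severely ill-conditioned [23]. Additional gateways may therefore be needed for accuracy.
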